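# The Exact Price of Stale and Capacity-Limited Remote Queue State Information in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offloading policies for computation-constrained mobile edge computing (MEC) rely on remote queue state information (RQSI). We ask how well any policy can do when the RQSI is $d$ slots old and crosses a link of capacity $C$. We consider one terminal and one server, Rayleigh fading, and bounded i.i.d. arrivals and service, with service variance $\sigma^2>0$. The feedback link is Gaussian, and its encoder knows the past outputs. Let $\Gamma=8\alpha^3\sigma^2/27$, where $-\alpha$ is the first zero of the Airy function. At small excess power $\varepsilon$, the least mean backlog is asymptotic to $\sqrt{\Gamma/C}+\sigma\sqrt{d\ln(1/(\varepsilon^2d))}$, provided that $C\gg\varepsilon^2$, $d\ll\varepsilon^{-2}$, and this sum dominates $\varepsilon^{-1/2}$. For $d=0$ and a large backlog budget $K$, we find a phase transition at $C=\Gamma/K^2$. The least excess power has order $K^{-1}$ below this capacity, $K^{-3/2}$ at it, and $K^{-2}$ above it, and our bounds match in order throughout the critical window. The lower bounds hold for every memoryless feedback channel.

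## I. Introduction

A mobile terminal (MT) that offloads tasks to an MEC server of limited speed feeds a cascade of two queues. Meng, Wang, Wang, Lau and Zhang [1] derived a closed-form policy for this cascade, in which the transmit power responds to the channel, the local queue and the remote queue. The RQSI matters most in their *computation constrained scenario*. There, any service that the server wastes must be replaced by more expensive local computation. The MT must therefore keep the remote queue short without letting it empty.

The analysis in [1] assumes exact and immediate RQSI. An actual control link has two imperfections.

- **Limited capacity:** the MT learns only a limited amount about the server in each slot.
- **Latency:** what it learns is out of date. In its multi-server extension, [1] accounts for signalling latency by adding it to the delay.

We determine the optimal power–delay tradeoff under both imperfections. There are two difficulties.

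- **Challenges due to the empty queue:** an idle server erases the MT's uncertainty without any feedback. A lower bound must set an exchange rate between information and wasted service.
- **Challenges due to the weak signal:** at the relevant capacities each feedback symbol is almost pure noise. An MT that followed the symbols directly would lose a constant amount of power.

Our contributions concern the single-server model of Section III. It has i.i.d. randomness, is strictly computation constrained, and uses a Gaussian feedback link whose encoder knows the past outputs. By Little's law, backlog is proportional to delay.

- We find the leading term of the least backlog at excess power $\varepsilon\to0$ (Theorem 4). If $C\gg\varepsilon^2$ and $d\ll\varepsilon^{-2}$, it is
$$1.946\ldots\frac{\sigma}{\sqrt C}+\sigma\sqrt{d\ln\frac1{\varepsilon^2d}}$$
whenever this sum dominates $\varepsilon^{-1/2}$. If $C\ll\varepsilon^2$ or $d\gg\varepsilon^{-2}$, feedback gives no first-order gain.
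- For $d=0$ and large backlog $K$, we find the order of the least excess power at every capacity (Theorem 5). The threshold is $3.787\ldots\,\sigma^2/K^2$ nats per slot, and the critical window has relative width $K^{-1/4}$.
- We attain these limits by sending an Airy score function without coding. Periodic reports at rate $O(K^{-2})$ leave the excess power at order $1/K$ or more, however precise they are (Theorem 6).

Section II reviews earlier work and Section III gives the model. Sections IV and V contain the lower bounds and the policy, and Section VI combines them. Section VII treats other feedback links, and Section VIII concludes.

## II. Related Works

### A. Power–Delay Tradeoffs

Berry and Gallager [2] showed that delay $D$ on a fading link requires excess power $\Omega(D^{-2})$. Neely [3] attained this square-root law for downlinks up to a logarithmic factor. Qu and Varma [4] obtain the corresponding order for controlled arrivals by a fully state-dependent rule. For MEC, Mao et al. [5] give an achievable tradeoff. These works, like [1], assume that the controller sees the queues. Our Theorem 1 and Lemma 3 adapt their ideas and serve only as tools.

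### B. Control with Imperfect State Information

Jagannathan, Modiano and Zheng [6] and Mendelson and Xu [7] study how often queue lengths must be reported, for flow control and for load balancing.

With stale RQSI, the remote queue resembles a lost-sales inventory with lead time $d$. For such inventories, base-stock policies are asymptotically optimal at large penalty and fixed lead time [8]. Constant orders are asymptotically optimal at long lead time and fixed penalty [9]. Here both quantities grow together. Part 2 of Theorem 4 extends the convexity argument of [9] to limited capacity.

Control over communication channels is best understood for linear systems with quadratic cost [10], [11]. Atay, Chandrasekaran and Kostina [12] treat nonlinear systems through a directed-information optimization. The closest work to our lower bound is that of Leighton et al. [13]. They show that the information rate needed for control is the rate at which the uncontrolled dynamics generate entropy.

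We use the same principle. What we add is a quantitative form for a reflected queue with non-Gaussian increments and stale observations, together with a policy that matches its error terms. These terms produce the critical exponents. The continuity of entropy after smoothing is an idea of Polyanskiy and Wu [14]. Uncoded signalling is classical in the linear case [10].

## III. System Model and Problem Formulation

### A. MEC System Model

In slot $n\ge0$, an amount $A_n\ge0$ of work arrives at the MT, the server can process $S_n\ge0$, and the uplink gain-to-noise ratio is $H_n$. The three sequences are i.i.d. and mutually independent. The variables $A_n$ and $S_n$ are bounded, with means $\lambda>\mu$ respectively, and $\operatorname{Var}S_n=\sigma^2>0$. The gain $H_n$ is exponential.

The MT computes $l_n\ge0$ locally and offloads $u_n\ge0$. In suitable units, the power model of [1] is
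$$P_n=a\,l_n^2+\frac{e^{u_n}-1}{H_n}.$$
As in the optimality equations of [1], the local computation rate is a deterministic function of the local power.

Let $w_n=(\ln\nu H_n)^+$ be the water-filling amount, with $\nu$ chosen so that $\mathbb Ew_n=\mu$. Put $l^*=\lambda-\mu$. We assume
$$\kappa:=2al^*-\nu>0,$$
which is the computation constrained scenario of [1] with strict inequality. Define
$$P^*=a(l^*)^2+\mathbb E\frac{e^{w_n}-1}{H_n}.$$
Theorems 1 and 3 show that $P^*$ is the infimum of the average power at finite backlog.

### B. Queue Dynamics

The local and remote queues start empty and evolve as in [1]:
$$Q_{n+1}=[Q_n-l_n-u_n]^++A_n,\qquad R_{n+1}=[R_n-S_n]^++u_n .$$
The wasted service is $\iota_n=(S_n-R_n)^+$. For any process $F_n$, write $\langle F\rangle=\limsup_T T^{-1}\sum_{n<T}\mathbb EF_n$.

### C. Computation Offloading Policy

In slot $n$ an encoder sends $X_n$. The MT receives $Y_n=X_n+N_n$, where the $N_n$ are independent standard Gaussians.

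**Definition 1 (Policy with Capacity $C$ and Latency $d$).** Let $\mathcal G_n^-$ be generated by a random seed, the gains up to slot $n$, and the arrivals and feedback outputs before slot $n$. Let $\mathcal G_n$ also include $Y_n$. A policy must satisfy three conditions.

- The actions $(l_n,u_n)$ are $\mathcal G_n$-measurable.
- The signal $X_n$ is determined by $\mathcal G_n^-$ and $(S_k)_{k<n-d}$.
- $\langle X^2\rangle\le e^{2C}-1$, so the link has capacity $C$ nats per slot.

The latency thus arises between the server and the encoder. For $d=0$ the encoder knows $R_n$. The feedback power is not part of $P_n$.

### D. Problem Formulation

The *backlog* of a policy is $\langle Q+R\rangle$, which is $\lambda$ times the delay used in [1]. Its *excess power* is $\Delta=\langle P\rangle-P^*$.

**Problem 1.** Find the infimum $K^*(\varepsilon,C,d)$ of the backlog subject to $\Delta\le\varepsilon$. Find also the infimum $\Delta^*(K,C,d)$ of the excess power subject to backlog at most $K$.

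Let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and set
$$\Gamma=\tfrac{8}{27}\alpha^3\sigma^2=3.787\ldots\,\sigma^2 .$$
The constants $M$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $a$ and the laws of $A_n,S_n,H_n$. The value of $M$ may change between occurrences.

## IV. Necessary Conditions via Entropy Balance

Fix a policy with finite backlog and power. There are horizons $T\to\infty$ along which $\mathbb E[Q_T+R_T]$ is bounded. A bar denotes the limit of the time-averaged expectation along these horizons, after passing to a subsequence when needed. Then $\bar Q+\bar R$ is at most the backlog. Put $\delta=\bar\iota$.

### A. Power Cost of the Two Queues

**Theorem 1 (Power Cost).** $\Delta\ge\kappa\delta$ and $\Delta\gtrsim(1+\bar Q)^{-2}$.

*Proof:* See Appendix A.

### B. Information Cost of the Remote Queue

For $n\ge d$, define the predicted backlog and the unseen service fluctuation by
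$$\hat R_n=R_{n-d}+\sum_{k=n-d}^{n-1}(u_k-\mu),\qquad D_n=\sum_{k=n-d}^{n-1}(S_k-\mu).$$
For $s\ge0$, let $e_s=\overline{(s-\hat R)^+}$ be the mean shortfall below level $s$.

**Theorem 2 (Entropy Balance).** For all $b>0$ and $s\ge0$,
$$C+\frac{\delta}{b}+\frac{M(1+e_s)}{b^3}\ \ge\ \frac{\Gamma}{(\bar R-s+e_s+11b)^2},\tag{1}$$
and
$$e_s\Pr[D_d\ge s]\le d\,\delta .\tag{2}$$

*Proof:* See Appendix B.

**Remark 1 (Exchange Rate).** At resolution $b$, one unit of wasted service replaces at most $1/b$ nats of feedback. Inequality (2) forces a safety stock $s$ against the unseen service. Inequality (1) then applies to the backlog above that stock.

## V. Computation Offloading Policy via Virtual Queues

### A. Policy Structure

The policy has a design backlog $B$, a boundary offset $b$, an accuracy $\eta$, a back-off rate $v$ and a scale $\theta$. Put $m=\eta B$ and
$$g(z)=\frac{\mathrm{Ai}'(z-\alpha)}{\mathrm{Ai}(z-\alpha)},\qquad z>0.$$
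All virtual queues start at zero. Service amounts with negative indices are independent copies of $S_0$ drawn from the seed.

The encoder keeps a virtual queue $W_n$ and uses
$$X_n=2\sigma\theta\, g\big(\min\{\theta(W_n+b),\,1/\eta\}\big),\qquad W_{n+1}=[W_n+\sigma Y_n+\mu-S_{n-d}]^+ .\tag{3}$$
The MT treats $\mu-v+\sigma Y_n$ as an order for work, which it fills slowly. It keeps two virtual queues and uses
$$\begin{aligned}
u_n&=w_n\big(1+\psi_1(G_n)/\mu\big),& G_{n+1}&=[G_n+u_n-\mu+v-\sigma Y_n]^+,\\
l_n&=l^*-\psi_2(V_n),& V_{n+1}&=[V_n+A_n-l_n-u_n]^+ .
\end{aligned}\tag{4}$$
Here $\psi_i(x)=\beta_i/(x+x_i)-\beta_i/m$, with constants $\beta_i,x_i$ fixed in Appendix C. For the analysis, define also
$$L_{n+1}=[L_n+S_{n-d}-v-S_n]^+ .$$
This queue is identically zero when $d=0$.

The *blind policy* sends no feedback and omits the term $\sigma Y_n$ from (4). Its only parameters are $m$ and $v$.

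### B. Performance Guarantee

**Theorem 3 (Achievable Performance).** There are constants $\eta_0>0$ and $M$ with the following properties.

1. Let $0<\eta\le\eta_0$, $1/\eta\le b\le\eta_0B$ and $0\le v\le1/B$. For some $\theta\asymp1/B$, the policy (3)–(4) satisfies
$$\langle X^2\rangle\le\frac{2\Gamma(1+M\eta)}{B^2},\qquad \langle Q+R\rangle\le(1+M\eta)B-b+\langle L\rangle,$$
$$\Delta\le\kappa v+\frac{Mb^2}{B^3}+\frac M{(\eta B)^2}.$$
2. For $m\ge1/\eta_0$ and $0<v\le1/m$, the blind policy has backlog at most $\sigma^2/(2v)+Mm$ and excess power at most $\kappa v+M/m^2$.

*Proof:* See Appendix C.

**Remark 2 (Structure of the Policy).** Apart from the truncation, $X_n/\sigma$ is the logarithmic derivative of $\mathrm{Ai}(\theta(x+b)-\alpha)^2$ at $x=W_n$. The associated priority function is $-\ln\mathrm{Ai}$. Unlike the quadratic priority functions of [1], it acts as a barrier near the empty queue.

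## VI. Optimal Power–Delay Tradeoff

### A. Asymptotic Closed-Form Backlog

Define
$$K_C=\sqrt{\Gamma/C},\qquad K_d=\sigma\sqrt{d\ln\frac1{\varepsilon^2d}},$$
with $K_d=0$ when $d=0$.

**Theorem 4 (Price of Capacity and Latency).** Let $\varepsilon\to0$, with $C$ and $d$ depending on $\varepsilon$.

1. If $C/\varepsilon^2\to\infty$, $\varepsilon^2d\to0$ and $\sqrt\varepsilon\,(K_C+K_d)\to\infty$, then
$$K^*(\varepsilon,C,d)=(1+o(1))(K_C+K_d).$$
2. If $C/\varepsilon^2\to0$ or $\varepsilon^2d\to\infty$, then
$$K^*(\varepsilon,C,d)=(1+o(1))\frac{\kappa\sigma^2}{2\varepsilon},$$
and the blind policy attains this value.

*Proof:* See Appendix D.

**Remark 3 (Insights).** In the regime of part 1:

- The two prices add as backlogs, rather than as variances.
- The leading term does not depend on the arrival law, the mean channel gain or the CPU coefficient.
- When latency dominates, the least delay is $o(d)$. Charging the full age of the RQSI to the delay therefore overstates its cost.

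### B. Phase Transition in the Feedback Capacity

The leading term in part 1 does not involve $\varepsilon$ when $d=0$. A small change in backlog or capacity must therefore change the power sharply. The next theorem resolves this transition.

**Theorem 5 (Threshold and Critical Window).** Write $C=(1-\rho)\Gamma/K^2$, where $\rho\le1$. For all sufficiently large $K$, uniformly in $\rho$,
$$\Delta^*(K,C,0)\asymp
\begin{cases}
\rho^2/K,&\rho\ge K^{-1/4},\\[2pt]
K^{-3/2},&|\rho|\le K^{-1/4},\\[2pt]
(1+\rho^{-2})/K^2,&\rho\le-K^{-1/4}.
\end{cases}$$

*Proof:* See Appendix E.

**Remark 4 (Insights).** A link one percent below the threshold gives the same order of excess power as no feedback. A link one percent above it gives the same order as perfect RQSI. At the threshold, shortening the remote queue by $\eta K$ costs power of order $\eta^2/K$. Confining the local queue to the space so freed costs order $(\eta K)^{-2}$. The exponent $3/2$ balances these two costs.

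## VII. Extension to Other Feedback Links

The lower bounds use two properties of the link. First, $Y_n$ is generated from $X_n$ by fresh noise. Second, the numbers $c_n=I(X_n;Y_n\mid\mathcal G_n^-)$ satisfy
$$\langle c\rangle\le C.\tag{5}$$
For the Gaussian link, (5) follows from $c_n\le\frac12\ln(1+\mathbb EX_n^2)$ and concavity.

Both properties hold for every memoryless channel of capacity $C$. They also hold for noiseless messages whose entropy rate, timing included, is at most $C$. On any of these links, excess power $o(1/K)$ at backlog $K$ requires at least $(5.46\ldots-o(1))\sigma^2/K^2$ bits per slot.

A rate above this value need not suffice if the reports are periodic.

**Theorem 6 (Periodic Reports).** Fix $\gamma>0$. Suppose that feedback of arbitrary content reaches the MT only at multiples of a period $\tau\ge\gamma K^2$. There is $c_\gamma>0$ such that, for large $K$, every policy with backlog at most $K$ has $\Delta\ge c_\gamma/K$.

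*Proof:* See Appendix F.

## VIII. Conclusion

For the computation-constrained cascade of [1], we found the leading term of the optimal delay under stale and capacity-limited RQSI in the two regimes of Theorem 4. Without latency, we also located the capacity at which the square-root law is lost and determined the critical window.

We have not determined the leading constant in the crossovers $C\asymp\varepsilon^2$ and $d\asymp\varepsilon^{-2}$, or when the backlog is of order $\varepsilon^{-1/2}$. Our policy needs an encoder that knows the past link outputs. Whether the threshold can be attained without them remains open.

## Appendix A: Proof of Theorem 1

Let $\chi(x)=e^x-1-x$, so that $\chi(x)\gtrsim\min\{x^2,|x|\}$. For $u\ge0$,
$$\frac{e^u-1}{H_n}\ge\frac{e^{w_n}-1}{H_n}+\nu(u-w_n)+\nu\chi(u-w_n).$$
If $w_n>0$, this is an identity because $e^{w_n}=\nu H_n$. If $w_n=0$, it follows from $1/H_n\ge\nu$. Expanding $al_n^2$ around $l^*$ gives
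$$\begin{aligned}\mathbb EP_n-P^*\ge{}&(\nu+\kappa)\mathbb E[l_n+u_n-\lambda]+\kappa\,\mathbb E[\mu-u_n]\\&+a\,\mathbb E(l_n-l^*)^2+\nu\,\mathbb E\chi(u_n-w_n).\end{aligned}\tag{6}$$
Equality holds if $u_n=0$ whenever $w_n=0$.

Let $p_n=(l_n+u_n-Q_n)^+$. Summing the queue recursions gives $\bar l+\bar u-\lambda=\bar p\ge0$ and $\mu-\bar u=\delta$. All four terms of (6) thus have nonnegative averages, and $\Delta\ge\kappa\delta$.

For the second claim, assume $\Delta\le1$. Write $Q_{n+1}=Q_n+\xi_n+r_n$, where
$$\xi_n=A_n-l^*-w_n,\qquad r_n=p_n-(l_n-l^*)-(u_n-w_n).$$
By (6) and Cauchy–Schwarz, $\overline{|r|}\lesssim\sqrt\Delta$. The variable $\xi_n$ is centered and independent of $Q_n$. It has positive variance and a finite third moment.

Let $F$ extend $e^{-x}$ from $[0,\infty)$ to a bounded function on $\mathbb R$ with three bounded derivatives. For $k\ge1+\bar Q$, Taylor's formula gives
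$$\mathbb EF(Q_{n+1}/k)-\mathbb EF(Q_n/k)\ge\frac{\operatorname{Var}\xi_0}{2k^2}\,\mathbb Ee^{-Q_n/k}-\frac M{k^3}-\frac{M\,\mathbb E|r_n|}k .$$
The left side averages to zero. By Jensen's inequality, $\mathbb Ee^{-Q_n/k}$ averages to at least $1/e$. Taking $k$ to be $\bar Q$ plus a large constant yields $\sqrt\Delta\gtrsim1/k$. ∎

## Appendix B: Proof of Theorem 2

Let $Z$ be independent of everything else, with logistic density $k(z)=\operatorname{sech}^2(z/2b)/(4b)$. For an integrable variable $U$, let $h_b(U)$ and $J_b(U)$ be the differential entropy and Fisher information of $U+Z$.

**Lemma 1.** Let $U,U'$ be integrable, and let $S$ be a copy of $S_0$ independent of $U$.

1. $|h_b(U)-h_b(U')|\le\mathbb E|U-U'|/b$.
2. $|J_b(U)-J_b(U')|\le M\,\mathbb E|U-U'|/b^3$.
3. $h_b(U-S)\ge h_b(U)+\frac{\sigma^2}2J_b(U)-M/b^3$.
4. If $U\ge0$, then $\frac{\sigma^2}2J_b(U)\ge\Gamma/(\mathbb EU+11b)^2$.

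*Proof:* We have $|k'|\le k/b$, and $|k^{(j)}|\le Mk/b^j$ for $j=2,3$. The density $p$ of $U+Z$ inherits these bounds. So $\varphi_U=-\ln p$ satisfies $|\varphi_U'|\le1/b$ and $|\varphi_U^{(j)}|\le M/b^j$. Integration by parts gives $J_b(U)=\mathbb E\varphi_U''(U+Z)$.

1) Gibbs' inequality gives
$$h_b(U')\le\mathbb E\varphi_U(U'+Z)\le h_b(U)+\mathbb E|U-U'|/b.$$
Now exchange $U$ and $U'$.

2) Expand $\mathbb E[(\varphi_{U'}'-\varphi_U')^2(U'+Z)]\ge0$ and integrate by parts. This gives
$$J_b(U')\ge\mathbb E\big[(2\varphi_U''-(\varphi_U')^2)(U'+Z)\big].$$
The function on the right is $Mb^{-3}$-Lipschitz, and its mean at $U+Z$ is $J_b(U)$. Again exchange $U$ and $U'$.

3) Put $U'=U-S+\mu$ and $\varphi=\varphi_{U'}$. Taylor expansion in $S-\mu$ gives
$$h_b(U')=\mathbb E\varphi(U+Z)+\tfrac{\sigma^2}2\mathbb E\varphi''(U+Z)+O(b^{-3}).$$
The first term is at least $h_b(U)$. The bound on $\varphi'''$ and part 2 give
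$$\mathbb E\varphi''(U+Z)=J_b(U')+O(b^{-3})=J_b(U)+O(b^{-3}).$$

4) The lowest Dirichlet eigenvalue of $-\partial_x^2+\theta^3x$ on $(0,\infty)$ is $\alpha\theta^2$ [15]. Optimizing over $\theta$ shows that a unit vector $\phi\in L^2(0,\infty)$ with $\phi(0)=0$ satisfies
$$\int(\phi')^2\ge\frac{4\alpha^3}{27}\Big(\int x\phi^2\Big)^{-2}.\tag{7}$$
Since $U\ge0$, we have $p'/p\ge\tanh(1)/b\ge1/(2b)$ on $(-\infty,-2b]$. With $p_0=p(-2b)$, it follows that
$$\int_{-\infty}^{-2b}p\le2bp_0,\qquad\int_{-\infty}^{-2b}\big((\sqrt p)'\big)^2\ge\frac{p_0}{8b}.$$

On this half-line, replace $\sqrt p$ by the function that is zero up to $-10b$ and then rises linearly to $\sqrt{p_0}$. The new piece has energy $p_0/(8b)$ and mass $8bp_0/3$. So the new function has energy at most $J_b(U)/4$ and mass at least one. After normalization, its first moment about $-10b$ is at most $10b+\mathbb E(U+Z)^+\le\mathbb EU+11b$. Apply (7). ∎

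We now prove the theorem. The remote recursion gives
$$\hat R_{n+1}=\hat R_n+u_n-S_{n-d}+\iota_{n-d},\qquad \hat R_n=R_n+D_n-\sum_{k=n-d}^{n-1}\iota_k .\tag{8}$$
By Definition 1, the pair $(\hat R_n,\mathcal G_n)$ is independent of $(S_k)_{k\ge n-d}$.

Since $R_n\ge0$, the second identity implies
$$\sum_{k=n-d}^{n-1}\iota_k\ge(s-\hat R_n)^+\,\mathbf 1\{D_n\ge s\}.\tag{9}$$
The two factors are independent, so averaging proves (2). The same identity gives $\mathbb E\hat R_n\le\mathbb ER_n$.

Let $h_n^-=h(\hat R_n+Z\mid\mathcal G_n^-)$ and $h_n=h(\hat R_n+Z\mid\mathcal G_n)$. By data processing,
$$h_n^--h_n=I(\hat R_n+Z;Y_n\mid\mathcal G_n^-)\le c_n .$$
The action $u_n$ is $\mathcal G_n$-measurable, and $(A_n,H_{n+1})$ is independent of $(\hat R_{n+1},\mathcal G_n)$. Hence
$$h_{n+1}^-=h(\hat R_n-S_{n-d}+\iota_{n-d}+Z\mid\mathcal G_n).$$

Apply Lemma 1 conditionally on $\mathcal G_n$. Part 1 removes $\iota_{n-d}$, and part 3 removes $S_{n-d}$. In the resulting Fisher information, part 2 replaces $\hat R_n-s$ by its positive part, to which part 4 applies. With Jensen's inequality we obtain
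$$h_{n+1}^--h_n^-\ge-c_n-\frac{\mathbb E\iota_{n-d}}b-\frac{M(1+\mathbb E(s-\hat R_n)^+)}{b^3}+\frac{\Gamma}{(\mathbb E(\hat R_n-s)^++11b)^2}.$$

We have $h(Z)\le h_T^-\le\ln(2e\,\mathbb E|\hat R_T+Z|)$. By (8), this is bounded along our horizons, so the left side averages to zero. Apply Jensen's inequality over $n$, then (5) and the bound $\overline{(\hat R-s)^+}\le\bar R-s+e_s$. This proves (1). ∎

## Appendix C: Proof of Theorem 3

For a recursion $U_{n+1}=[U_n+\xi_n]^+$, write $\iota_n^U=(U_n+\xi_n)^-$ for its reflection term.

**Lemma 2 (Encoder).** Under the hypotheses of part 1, some $\theta\in[\alpha/(3B),2\alpha/B]$ gives
$$\langle W\rangle\le B-b,\qquad\langle X^2\rangle\le\frac{2\Gamma(1+M\eta)}{B^2},\qquad\langle\iota^W\rangle\lesssim\frac{b^2}{B^3}+\frac1{B^2},$$
and $-M/m\le X_n\le M/b$.

*Proof:* **Step 1: properties of $g$.** Airy's equation gives $g'+g^2=z-\alpha$. Let $-\alpha_k$ be the zeros of $\mathrm{Ai}$, so that $\alpha_1=\alpha$ and $\sum_k\alpha_k^{-2}<\infty$. The Hadamard product of $\mathrm{Ai}$ gives
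$$-g'(z)=\sum_{k\ge1}(z+\alpha_k-\alpha)^{-2}.$$
Also $g(z)-1/z\to0$ as $z\to0$, because $\mathrm{Ai}''(-\alpha)=0$. Therefore
$$\begin{gathered}z^{-2}\le-g'\le z^{-2}+M,\qquad z^{-1}-Mz\le g\le z^{-1},\\ 0\le g''\le\min\{2z^{-3}+M,\ 2|g'|/z\}.\end{gathered}\tag{10}$$
The only zero of $g$ is $1.319\ldots$ We take $\eta_0$ small enough that $\theta b\le1$ and $1/\eta\ge2$.

Put $z=\theta(W_n+b)$ and $\hat g=g(\min\{z,1/\eta\})$. The bounds on $X_n$ follow from (10), as does $z^{-2}\lesssim1+\hat g^2$. The hypotheses give $1/b+\theta\lesssim\eta$.

**Step 2: Taylor expansion.** Given $W_n$, the increment $\xi_n=\sigma Y_n+\mu-S_{n-d}$ has mean $2\sigma^2\theta\hat g$ and variance $2\sigma^2$. Its moments of each order are bounded.

Extend each test function $\Phi$ below to $x<0$ by its quadratic Taylor polynomial at zero. For $|y-W_n|\le|\xi_n|$, we have $y^++b\ge(W_n+b)/(1+|\xi_n|)$. Suppose that $|\Phi'''(x)|\lesssim(x+b)^{-j}+\theta^j$ almost everywhere on $x>0$, where $j\in\{2,3\}$. Then
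$$\begin{aligned}\mathbb E[\Phi(W_n+\xi_n)-\Phi(W_n)\mid W_n]={}&\sigma^2\big(\Phi''+2\theta\hat g\,\Phi'\big)(W_n)\\&+O\big(\|\Phi''\|_\infty\theta^2\hat g^2+\theta^j(z^{-j}+1)\big).\end{aligned}\tag{11}$$

**Step 3: backlog plus signal power.** Let $f=-g$ on $(0,1/\eta]$, and continue $f$ along its tangent line beyond $1/\eta$. The identities $g'+g^2=z-\alpha$ and $2gg'=1-g''$ give
$$f'+2\hat gf+\hat g^2=\alpha-z+g''(1/\eta)(z-1/\eta)^+\le\alpha-(1-M\eta)z .$$

Take $\Phi$ with $\Phi'(x)=\theta f(\theta(x+b))$. It is convex and bounded below. It is nonincreasing on $x\le0$, so reflection cannot increase it. By (10), formula (11) applies with $j=3$ and $\|\Phi''\|_\infty\lesssim\eta$. Since $\theta/z\le1/b\le\eta$, its error term is $O(\eta\theta^2(1+\hat g^2))$.

The drift of $\Phi(W_n)$ is therefore at most
$$\sigma^2\theta^2\big[\alpha+M\eta-(1-M\eta)(z+\hat g^2)\big].$$
Summing over $n$ yields, for small $\eta_0$,
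$$\langle z+\hat g^2\rangle\le\alpha':=\alpha(1+M\eta)\le2\alpha .\tag{12}$$

**Step 4: reflection.** Take $\Phi(x)=-b^2/(x+b)$, which is bounded on $x\ge0$. Its extension has slope at least one on $x\le0$. Hence $\Phi(W_{n+1})\ge\Phi(W_n+\xi_n)+\iota_n^W$.

Formula (11) applies with $j=2$. Since $\hat g\ge g(z)\ge1/z-Mz$,
$$\Phi''+2\theta\hat g\,\Phi'=\frac{2b^2\theta^3}{z^2}\Big(\hat g-\frac1z\Big)\ge-\frac{Mb^2\theta^3}z .$$
Summing gives $\langle\iota^W\rangle\lesssim(b^2\theta^3+\theta^2)\langle1+\hat g^2\rangle$. Now use (12).

**Step 5: choice of $\theta$.** Fix $B,b,\eta$. The Markov chain $W_n$ jumps to zero with probability bounded below on bounded sets. Outside a bounded set, its mean increment is at most a negative constant. Both statements hold uniformly over the interval of $\theta$.

The Foster–Lyapunov criterion [16, Ch. 14], applied to $x^3$, gives a unique stationary law whose second moment is bounded uniformly in $\theta$. It also gives convergence of the means of $W_n$ and $\hat g^2$ to their stationary values. The transition kernel is jointly weakly continuous in the state and $\theta$, so weak limits of stationary laws are stationary. By uniqueness and uniform integrability, $\langle W\rangle$ is continuous in $\theta$.

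Inequality (12) now reads
$$\theta^2\langle\hat g^2\rangle\le\alpha'\theta^2-\theta^3(\langle W\rangle+b).$$
At $\theta=2\alpha/B$ it implies $\langle W\rangle+b\le B$. Choose the least $\theta$ in the interval with this property.

If it is the left endpoint, then $\theta^2\langle\hat g^2\rangle\le\alpha'^3/(9B^2)$. Otherwise $\langle W\rangle+b=B$ by continuity, and
$$\theta^2\langle\hat g^2\rangle\le\alpha'\theta^2-B\theta^3\le\frac{4\alpha'^3}{27B^2}.$$
In both cases $\langle X^2\rangle=4\sigma^2\theta^2\langle\hat g^2\rangle\le2\Gamma(\alpha'/\alpha)^3/B^2$. ∎

**Lemma 3 (Buffer).** Let $U_0=0$ and
$$U_{n+1}=[U_n+\psi(U_n)+r_n+\zeta_n]^+,\qquad \psi(x)=\frac{\beta}{x+x_0}-\frac\beta m.$$
Suppose that, given the past, $r_n$ is known and $\zeta_n$ is centered with fourth moment at most $M_0$. Suppose also that
$$-M_0\le r_n\le M_0/m,\qquad\langle r^2\rangle\le M_0/m^2.$$
There is $\beta\ge1$, depending only on $M_0$, such that for $m\ge x_0\ge\beta$,
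$$\langle U\rangle=O(m),\qquad\langle\psi(U)^2\rangle+\langle\iota^U\rangle=O(m^{-2}).$$
The implied constants depend only on $M_0$ and $x_0$.

*Proof:* Note that $|\psi|\le\beta/x_0\le1$. Put $y=U_n+x_0$. Let $F(x)=-\ln(x+x_0)$, extended along its tangent to $x<0$.

Bound the Taylor remainder as in Step 2. For some $M_1$ depending only on $M_0$, the conditional mean of $F(U_{n+1})-F(U_n)+\iota_n^U/x_0$ is at most
$$-\frac{\psi(U_n)+r_n}y+\frac{M_1}{y^2}\le-\frac{\beta-1-2M_1}{2y^2}+\frac\beta{2m^2}+\frac{r_n^2}2 .$$
Take $\beta=\max\{2M_1+3,\,2M_0\}$. Since $\mathbb EF(U_T)\ge-O(\ln T)$, summation bounds $\langle y^{-2}\rangle$ and $\langle\iota^U\rangle$ by $O(m^{-2})$. This proves the second claim.

The drift of $U_n^2$ is at most $2U_n(\psi(U_n)+r_n)+O(1)\le O(1)-\beta U_n/m$. This proves the first claim. ∎

We now assemble the policy. Apply Lemma 3 to $G_n$, with
$$r_n=v-\sigma X_n,\qquad\zeta_n=(1+\psi_1(G_n)/\mu)(w_n-\mu)-\sigma N_n .$$
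Lemma 2 supplies the hypotheses. Choose $x_1$ large enough that $|\psi_1|\le\mu$.

Next apply Lemma 3 to $V_n$, with
$$r_n=-\psi_1(G_n),\qquad\zeta_n=A_n-\lambda-(1+\psi_1(G_n)/\mu)(w_n-\mu).$$
Choose $x_2$ large enough that $|\psi_2|\le l^*$. Both actions are then nonnegative. Since $m\ge1/\eta_0$, the conditions $m\ge x_i$ hold for small $\eta_0$.

**Backlog.** The unreflected increments of $W$, $G$ and $L$ sum to $u_n-S_n$. Also $R_{n+1}=\max\{R_n,S_n\}+u_n-S_n$. Induction gives the first of the following bounds, and the second is obtained in the same way:
$$R_n\le W_n+G_n+L_n+\|S_0\|_\infty,\qquad Q_n\le V_n+\|A_0\|_\infty .$$
The backlog is thus at most $B-b+\langle L\rangle+O(m)$.

**Power.** Formula (6) holds with equality. Its last two terms average to $O(m^{-2})$, because $\mathbb E\chi(tw_n)\lesssim t^2$ for $|t|\le1$. Since the virtual queues are nonnegative,
$$\langle l+u-\lambda\rangle\le\langle\iota^V\rangle,\qquad\langle\mu-u\rangle\le v+\langle\iota^W\rangle+\langle\iota^G\rangle .$$
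Lemmas 2 and 3 now give part 1.

For the blind policy, take $r_n=v$ for $G_n$. Replace $W+L$ by the queue $U_{n+1}=[U_n+\mu-v-S_n]^+$. The drift of $U_n^2$ gives $\langle U\rangle\le(\sigma^2+v^2)/(2v)$. We also have $\langle\mu-u\rangle\le v+\langle\iota^G\rangle$. The remaining estimates are unchanged, which proves part 2. ∎

## Appendix D: Proof of Theorem 4

For part 1, put $K_+=K_C+K_d$ and $\Lambda=\ln(1/(\varepsilon^2d))$. The hypotheses give $\varepsilon^{-1/2}\ll K_+\ll\varepsilon^{-1}$. Fix a small $\eta>0$.

Passing to subsequences, we may assume that either $d<\varepsilon^{-1/2}$ throughout (*short latency*) or $d\ge\varepsilon^{-1/2}$ throughout (*long latency*). For short latency, $d$ and $K_d$ are $o(K_+)$. For long latency, $1\ll\Lambda\ll d$.

**Part 1, lower bound.** A policy with $\Delta\le\varepsilon$ has $\delta\le\varepsilon/\kappa$. For short latency take $s=0$, so that $e_s\le d\mu=o(K_+)$.

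For long latency take $s=(1-\eta)K_d$. The moderate deviation theorem [17, Thm. 3.7.1] states that $\ln\Pr[D_d\ge s]\sim-s^2/(2\sigma^2d)$ when $\sqrt d\ll s\ll d$. Eventually, therefore,
$$\Pr[D_d\ge s]\ge e^{-\Lambda/2}=\varepsilon\sqrt d .$$
By (2), $e_s\le\sqrt d/\kappa=o(K_+)$.

In both cases, apply (1) with $b=\eta K_+$. Its left side is $C+o(K_+^{-2})=(1+o(1))C$. Hence
$$\bar R\ge(1-o(1))K_C+s-e_s-11b\ge(1-12\eta-o(1))K_+ .$$
Let $\eta\to0$.

**Part 1, upper bound.** Use Theorem 3 with
$$B=(1+M\eta)K_C+\eta K_+,\qquad b=\sqrt B,\qquad v=\varepsilon/(2\kappa).$$
Its hypotheses hold for small $\varepsilon$. We obtain $\langle X^2\rangle\le2C\le e^{2C}-1$ and $\Delta\le\varepsilon/2+o(\varepsilon)$. The backlog is at most $K_C+O(\eta K_+)+\langle L\rangle$.

It remains to bound $\langle L\rangle$. Since $D_{n+1}-D_n=S_n-S_{n-d}$,
$$L_n=\max_{0\le k\le n}(D_{n-k}-kv)-D_n .$$
For short latency this is $O(d)=o(K_+)$.

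For long latency, put $t=\sqrt{\Lambda/d}/\sigma$, which tends to zero. Split the values of $k$ into blocks of length $h=\lceil\eta d\rceil$. Within one block, the sums $D_{n-k}$ share $d-h+1$ terms. The remaining terms form partial sums of two independent groups of $h-1$ terms. Doob's $L^2$ inequality, applied to each group, gives
$$\mathbb E\max_{k\in\text{block}}e^{tD_{n-k}}\le16\big(\mathbb Ee^{t(S_0-\mu)}\big)^{d+h}=e^{(1+\eta+o(1))\Lambda/2}.$$
The block weights satisfy
$$\sum_{i\ge0}e^{-tihv}\le1+\frac1{thv}\le e^{(1+o(1))\Lambda/2}.$$
Jensen's inequality and $\mathbb ED_n=0$ now give, uniformly in $n$,
$$\mathbb EL_n\le(1+\eta/2+o(1))\Lambda/t=(1+\eta/2+o(1))K_d .$$
Let $\eta\to0$.

**Part 2, upper bound.** Use the blind policy with $m=\varepsilon^{-2/3}$ and $\kappa v=\varepsilon-M/m^2$.

**Part 2, lower bound.** Fix $t_0>0$ and put $k=\lceil t_0/\varepsilon^2\rceil$. Let $\mathbf u$ and $\mathbf S$ list the offloaded amounts and service capacities in the $k$ slots before $n$. Then
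$$R_n\ge F(\mathbf u,\mathbf S):=\max_{0\le i\le k}\sum_{j=1}^i(u_{n-j}-S_{n-j}).$$

Let $\mathbf S'$ be an independent copy of $\mathbf S$. By the bounded differences inequality, $F(\mathbf u,\mathbf S')$ is sub-Gaussian about its mean, with variance proxy $O(k)$, for each fixed $\mathbf u$. The decoupling bound of [18] states that a variance proxy $\omega^2$ implies
$$|\mathbb EF(\mathbf u,\mathbf S)-\mathbb EF(\mathbf u,\mathbf S')|\le\sqrt{2\omega^2I(\mathbf u;\mathbf S)} .$$

If $\varepsilon^2d\to\infty$, then eventually $d\ge k$ and the information is zero. In general $\mathbf S$ is independent of $\mathcal G_{n-k}^-$, so the chain rule gives $I(\mathbf u;\mathbf S)\le\sum_{j=1}^kc_{n-j}$. If $C/\varepsilon^2\to0$, then by (5) the averaged error is $O(k\sqrt C)=o(1/\varepsilon)$.

The function $F$ is convex and nondecreasing in $\mathbf u$, and $\bar u\ge\mu-\varepsilon/\kappa$. Jensen's inequality over $\mathbf u$ and $n$ gives
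$$\bar R\ge\mathbb E\max_{0\le i\le k}\sum_{j=1}^i(\mu-\varepsilon/\kappa-S_j)-o(1/\varepsilon).$$
Let $\mathsf B$ be a standard Brownian motion. Donsker's theorem and Fatou's lemma give
$$\liminf\varepsilon\bar R\ge\mathbb E\max_{t\le t_0}(\sigma\mathsf B_t-t/\kappa).$$
The right side tends to $\kappa\sigma^2/2$ as $t_0\to\infty$. ∎

## Appendix E: Proof of Theorem 5

**Lower bound.** Write $\bar Q=qK$, so that $0\le q\le1$ and $\bar R\le(1-q)K$. Put $y=\rho+2q$.

If $y>0$, apply (1) with $s=0$ and $b=yK/44$. Here $e_0=0$ because $d=0$. The inequality $(1+x)^{-2}\ge1-2x$ gives
$$\frac\delta b+\frac M{b^3}\ge\frac\Gamma{K^2}\Big[\frac1{(1-q+y/4)^2}-1+\rho\Big]\ge\frac{\Gamma y}{2K^2}.$$
For a large constant $M_1\ge1$, the term $M/b^3$ is at most half the right side once $y\ge M_1K^{-1/4}$. Together with Theorem 1, this shows
$$y\ge M_1K^{-1/4}\quad\Longrightarrow\quad\Delta\gtrsim y^2/K .\tag{13}$$
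This settles the case $\rho\ge M_1K^{-1/4}$.

Otherwise let $\omega=\max\{|\rho|,M_1K^{-1/4}\}$.

- If $q\ge\omega$, then $\omega\le1$ and $y\ge\omega$. By (13), $\Delta\gtrsim\omega^2/K\ge(\omega K)^{-2}$.
- If $q<\omega$, Theorem 1 gives $\Delta\gtrsim(\min\{\omega,1\}K)^{-2}$.

In both cases $\Delta\gtrsim(1+\omega^{-2})/K^2$, which is the claimed order.

**Upper bound.** Fix $M$ from Theorem 3, and decrease $\eta_0$ so that $M\eta_0\le1$. Choose $M'\ge1$ with $(1+M\eta)^3\le1+M'\eta$ for all $\eta\le\eta_0$.

Take $v=0$ and $B=(K+b)/(1+M\eta)$, where $1/\eta\le b\le\eta_0K/2$. Then Theorem 3 applies and the backlog is at most $K$. Moreover,
$$\langle X^2\rangle\le\frac{2\Gamma}{K^2}\Big(1+M'\eta-\frac bK\Big),\qquad\Delta\lesssim\frac{b^2}{K^3}+\frac1{(\eta K)^2}.$$
The feedback constraint holds if $b/K\ge\rho+M'\eta$. For large $K$ we choose the parameters as follows.

- If $\rho<-M'K^{-1/4}$, take $\eta=\min\{|\rho|/M',\eta_0\}$ and $b=\sqrt K$. Then $\Delta\lesssim(1+\rho^{-2})/K^2$.
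- If $-M'K^{-1/4}\le\rho\le\eta_0/4$, take $\eta=K^{-1/4}$ and $b=(\rho^++M'\eta)K$. Then $\Delta\lesssim(\rho^+)^2/K+K^{-3/2}$.
- If $\rho>\eta_0/4$, use instead the blind policy with $v=\sigma^2/K$ and $m=\sqrt K$. Its backlog is at most $K$, and $\Delta\lesssim1/K\asymp\rho^2/K$. ∎

## Appendix F: Proof of Theorem 6

Define $\hat R_n$ and $D_n$ with window length $d=\lfloor\gamma K^2/2\rfloor\le\tau/2$. The relations (8) and (9) hold pathwise.

Call $n$ *good* if $j\tau+d\le n\le(j+1)\tau$ for some integer $j$. Good slots have density at least $1/2$. For a good $n$, no report received before slot $n$ depends on $S_{n-d},\dots,S_{n-1}$. Hence $\hat R_n$ and $D_n$ are independent.

Take $s=4K$ in (9) and sum over the good slots. Since $\mathbb E\hat R_n\le\mathbb ER_n$ and $R_n\ge0$,
$$d\,\delta\ge\Pr[D_d\ge4K]\,\big(4K/2-\bar R\big)\ge K\Pr[D_d\ge4K].$$
By the central limit theorem, this probability tends to a positive number depending on $\gamma$ and $\sigma$. Theorem 1 completes the proof. ∎
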